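# Scheduling Real-Time Jobs with Independent Tasks: Approximation Ratios from the Overlap of Successive Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master serves $N$ applications whose random real-time jobs each need several of $M$ specialized, unreliable workers. Hsu, Huang, and Shieh gave an efficient scheduling algorithm with approximation ratio $\sqrt M$ to the maximum feasibility region. We ask what is possible when tasks are generated *independently*, with arbitrary probabilities. Let $\sigma$ be the largest expected number of workers shared by two successive jobs of one application. We give an algorithm with ratio $\min\{\sqrt M,\,O(\sigma+\ln (eNM))\}$, polynomial running time, and polynomial convergence time. The ratio is logarithmic when all task probabilities are $O(1/\sqrt M)$, although jobs can then have on the order of $\sqrt M$ tasks. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with polynomial running and convergence times lowers the exponent of $\sigma$. We also show that serving the largest debt first has ratio $2+o(1)$ under explicit conditions: requirements and overlaps are small, no worker is heavily demanded, and jobs are large with concentrated success probabilities. The constant 2 is tight for that algorithm.

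## I. Introduction

A job in a distributed computing network often needs several specialized workers at once, and it is useful only if all of them finish before a deadline. Hsu, Huang, and Shieh [1] modeled this situation with random jobs and unreliable workers. Their feasibility-optimal algorithm solves a weighted set packing problem in every frame. Their efficient alternative, which we call the *square-root rule*, sorts jobs by weight divided by the square root of size, as in [2]. It achieves a $1/\sqrt M$ fraction of the maximum feasibility region.

The exponent $1/2$ is optimal for worst-case set packing [3]. However, a worst-case instance corresponds to applications that request the same carefully chosen workers in every frame. The simulations in [1] generate each task independently, and they show almost no loss. This raises the question studied here: *with independent tasks and arbitrary task probabilities, what determines the achievable approximation ratio?*

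Prior guarantees do not answer it. For jobs with at most $k$ tasks, weighted set packing admits the ratio $(1/4+o(1))k$ [4], which is still of order $\sqrt M$ for jobs of that size. Largest-debt-first [5] and longest-queue-first scheduling have been analyzed through local pooling and interference degrees [6]–[10]. Those analyses concern a fixed interference graph, whereas ours is redrawn in every frame.

The closest results come from random graphs. Greedy selection finds half of a maximum independent set in a dense Erdős–Rényi graph [11]. Independent sets have also been studied in random intersection graphs with statistically identical vertices [12]. For dense graphs with independent but nonidentical edges, the possible independent sets are described by quadratic inequalities [13], [14]. Our outer bound is a relative of those inequalities. It covers dependent edges, an arbitrary $N\times M$ probability matrix, and every finite network size.

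In this paper, we express the ratio through the *overlap* $\sigma$ between successive jobs of one application. All results assume independent tasks.

- We bound the squared worker utilizations of any scheduler by an entropy term plus an overlap term (Lemma 3).
- We use this bound to design an efficient algorithm with ratio $\min\{\sqrt M,O(\sigma+\ln(eNM))\}$, for all task probabilities, completion probabilities, and requirements (Theorem 6). For algorithms with polynomial running and convergence times, the exponent of $\sigma$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 11).
- Under the additional conditions (C1)–(C3) of Theorem 9, which describe many large jobs and lightly demanded workers, largest-debt-first has ratio $2+o(1)$. This constant is tight for that algorithm (Proposition 12).

## II. System Overview

### A. Network model

We use the model of [1]. In frame $t$, application $i\in\{1,\dots,N\}$ generates a job $J_i(t)\subseteq\{1,\dots,M\}$, which is the set of workers for which it has a task. The empty set means that there is no job.

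Throughout the paper we assume **independent tasks**: the events $\{j\in J_i(t)\}$ are mutually independent over $i$, $j$, and $t$, with arbitrary probabilities $q_{i,j}\in[0,1]$.

After seeing the jobs, the master makes a *decision* $D(t)$. This is a set of applications whose jobs are nonempty and pairwise disjoint. Worker $j$ finishes a task of application $i$ with probability $P_{i,j}\in(0,1]$. Given the past and the decision, a scheduled job $S$ of application $i$ is completed with probability
$$P_i(S)=\prod_{j\in S}P_{i,j}.$$
We set $P_i(\emptyset)=1$, although an empty job never counts as completed. Jobs expire at the end of their frame.

### B. Problem formulation

Let $e_i(t)$ indicate that application $i$ completes a job in frame $t$. An algorithm *fulfills* a requirement $\mathbf r=(r_1,\dots,r_N)\ge 0$ if
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T E[e_i(t)]\ge r_i\quad\text{for all } i.$$
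The maximum feasibility region $\mathbf R_{\max}$ consists of the requirements that some algorithm fulfills.

**Definition 1.** An algorithm is **$p$-approximate** if it fulfills its input requirement $\mathbf r$ whenever $p\,\mathbf r\in\mathbf R_{\max}$.

**Definition 2.** The **overlap** of application $i$ is
$$\sigma_i=E\,|J_i(t)\cap J_i(t+1)|=\sum_{j=1}^M q_{i,j}^2 .$$
The overlap of the network is $\sigma=\max_i\sigma_i$.

For a deterministic job, the overlap equals the job size. For a random job it can be much smaller. Our goal is to obtain ratios in terms of the overlap.

## III. Scheduling Algorithm Design

Section III-A gives a constraint that every scheduler obeys. Sections III-B and III-C compare two algorithms against it. Both algorithms use the virtual queues, or *debts*, of [1]:
$$Q_i(1)=r_i,\qquad Q_i(t+1)=\max\{Q_i(t)-e_i(t),0\}+r_i. \tag{1}$$

### A. A bound on worker utilization

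Consider the jobs $J_1,\dots,J_N$ of one frame. A *selection* is a random set $X$ of applications whose jobs are pairwise disjoint. It may depend on the jobs in any way. Define
$$x_i=P[i\in X],\qquad u_j=P\Big[j\in\bigcup_{i\in X}J_i\Big],\qquad \ell_j=\sum_i q_{i,j}x_i .$$
Thus $u_j$ is the utilization of worker $j$, and $\ell_j$ is the load it would receive if $X$ ignored the jobs. Let $\psi(z)=z-\ln(1+z)$, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 3.** *Every selection satisfies*
$$\max\Big\{\tfrac12\|\mathbf u\|^2,\ \sum_j\psi(\ell_j)\Big\}\le\sum_i x_i\Big(\ln\frac e{x_i}+2\sigma_i\Big), \tag{2}$$
*where terms with $x_i=0$ are zero. Consequently,*
$$\|\mathbf u\|^2\le\Delta\sum_i x_i,\qquad\text{where }\Delta=4\sigma+2\ln(eNM). \tag{3}$$

*Proof.* See Appendix A. ∎

The quantity $\|\mathbf u\|^2$ is the expected number of workers shared by the selections of two independent frames. By (3), a selected job shares on average at most $\Delta$ workers with the entire selection of another frame, however large the job is.

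### B. Pooled greedy scheduling algorithm

Optimal decisions from different frames therefore interfere only mildly with one another. Alg. 1 exploits this by pooling the last $M$ frames. It admits a family of pooled jobs with little interference, and then schedules those that belong to the current frame.

**Algorithm 1: Pooled greedy scheduling.** Update the debts by (1) in every frame. Schedule nothing while $t<M$. In frame $t\ge M$, let $t'=t-M+1$ and do the following.

1. For each $i$ independently, give the jobs $J_i(t'),\dots,J_i(t)$ the labels $(i,1),\dots,(i,M)$ in uniformly random order.
2. Give each nonempty pooled job $S$ of application $i$ the weight $Q_i(t')P_i(S)$. Set $n_j=0$ for every worker $j$.
3. Scan these jobs by decreasing weight, breaking ties by label. *Admit* job $S$ if $\sum_{j\in S}n_j\le M/2$, and in that case add one to $n_j$ for each $j\in S$.
4. Form a decision from the admitted jobs of frame $t$ that meet no earlier admitted job of frame $t$.
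5. Form a second decision by applying the square-root rule to the jobs of frame $t$, with the same weights. Perform the decision of larger total weight.

The algorithm needs neither the $q_{i,j}$ nor $\sigma$. It uses $O(NM(M+\ln N))$ arithmetic operations per frame. Step 4 is the familiar rounding with alteration (see, e.g., [16]), and we analyze Step 3 with a quadratic load potential, as in online load balancing [17].

**Example 4.** Let $M=4$, and let the first three jobs scanned be $\{1,2\}$, $\{2,3,4\}$, and $\{1,2\}$. The sums tested in Step 3 are $0$, $1$, and $3$. The first two jobs are admitted and the third is rejected. If both admitted jobs belong to the current frame, Step 4 keeps only the first.

Let $OPT(\mathbf Q)$ be the expectation, over the jobs of one frame, of the maximum of $\sum_{i\in D}Q_iP_i(J_i)$ over all decisions $D$.

**Lemma 5.** *Given $\mathbf Q(t')$, the decision of Step 4 has expected weight at least $OPT(\mathbf Q(t'))/(16\Delta+20)$.*

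*Proof.* See Appendix B. ∎

A standard drift argument [18] turns this into a guarantee for the region.

**Theorem 6.** *On every network with independent tasks, Alg. 1 is $p$-approximate, where*
$$p=\min\big\{\sqrt M,\ 64\sigma+32\ln(NM)+52\big\}.$$
*Moreover, if $p\,\mathbf r\in\mathbf R_{\max}$, then for all $i$ and $T$,*
$$\frac1T\sum_{t=1}^TE[e_i(t)]\ge r_i-\sqrt{\frac{3NM}{T}}. \tag{4}$$

*Proof.* For a fixed vector $\mathbf Q\ge0$, every algorithm has $\sum_iQ_iE[e_i(t)]\le OPT(\mathbf Q)$ in every frame. Hence $p\,\mathbf r\in\mathbf R_{\max}$ implies $p\sum_iQ_ir_i\le OPT(\mathbf Q)$.

The square-root rule always obtains at least $1/\sqrt M$ of the maximum weight [1], [2]. Together with Lemma 5, this gives
$$E\sum_iQ_i(t')\big(r_i-e_i(t)\big)\le0\qquad(t\ge M).$$
Each debt changes by at most one per frame. Thus $|Q_i(t)-Q_i(t')|\le M-1$ for $t\ge M$, and $Q_i(t)\le M-1$ for $t<M$. In both cases,
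$$E\sum_iQ_i(t)\big(r_i-e_i(t)\big)\le N(M-1).$$
By (1), $Q_i(t+1)^2\le Q_i(t)^2+2+2Q_i(t)(r_i-e_i(t))$. Summing over $i$ and $t$ yields
$$E\|\mathbf Q(T+1)\|^2\le N+2NMT\le3NMT.$$
Finally, (1) gives $\sum_{t\le T}e_i(t)\ge r_iT-Q_i(T+1)$. Taking expectations proves (4). ∎

**Remark 7.** Suppose that $q_{i,j}\le c/\sqrt M$ for a constant $c$, with no other restriction on the probabilities. Then $\sigma\le c^2$, so the ratio is $O(\ln(eNM))$. Jobs may have about $c\sqrt M$ tasks, so the guarantees of [1] and [4] can be of order $\sqrt M$. We have not optimized the constants, and the improvement is asymptotic.

### C. Largest-debt-first scheduling algorithm

We next give conditions under which a simpler algorithm loses only a factor of two. It uses neither the $q_{i,j}$ nor the $P_{i,j}$.

**Algorithm 2: Largest-debt-first scheduling.** In frame $t$, scan the applications by decreasing $Q_i(t)$, breaking ties by index. Schedule each nonempty job whose workers are all still free. Update the debts by (1).

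Define
$$Z_i=E[P_i(J_i)]=\prod_j(1-q_{i,j}+q_{i,j}P_{i,j}),\qquad \nu_i=P[J_i=\emptyset].$$
When all $q_{i,j}<1$, also define
$$C_{i,k}=\sum_j q_{k,j}\ln\frac1{1-q_{i,j}} .$$
The next lemma gives an explicit inner region. Its condition is a nonlinear analogue of the elimination orderings in [7], [8], and its proof uses the fluid argument of [6].

**Lemma 8.** *Suppose that all $q_{i,j}<1$, and let $y_i=(r_i+\nu_i)/Z_i$. Alg. 2 fulfills $\mathbf r$ if every nonempty set $L$ of applications contains an $i$ with*
$$\sum_{k\in L}C_{i,k}\,y_k<\ln\frac1{y_i}. \tag{5}$$

*Proof.* See Appendix C. ∎

Roughly, (5) lets the squared loads sum to $\sum_i y_i\ln(1/y_i)$. Since $\psi(z)\approx z^2/2$ for small $z$, (2) lets no scheduler exceed twice that amount. The next theorem makes this comparison precise.

**Theorem 9.** *Let $0<\delta\le1/100$, and let $\mathbf r\in\mathbf R_{\max}$ have positive entries. Put $a_i=r_i/Z_i$ and $h_i=\ln(1/a_i)$. Suppose that for all $i$ and $j$:*

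- *(C1) $1+\sigma_i\le\delta h_i$;*
- *(C2) $q_{i,j}\le\delta$ and $\sum_kq_{k,j}a_k\le\delta$;*
- *(C3) $\sum_jq_{i,j}P_{i,j}\ge2h_i$ and $h_i\sum_jq_{i,j}(\ln P_{i,j})^2\le\delta$.*

*Then Alg. 2, run with the requirement $(\frac12-2\sqrt\delta)\,\mathbf r$, fulfills that requirement.*

*Proof.* See Appendix D. ∎

Condition (C1) says that each application needs a small share of the frames, and that the share is smaller when the overlap is larger. Condition (C2) excludes heavily demanded workers. Condition (C3) makes empty jobs rare and makes the success probability of a job concentrated. No symmetry between applications or between workers is assumed.

**Example 10.** Fix positive constants $c_1,\dots,c_4$ and let $M\to\infty$. Take any probabilities with $c_1/\sqrt M\le q_{i,j}\le c_2/\sqrt M$ and $P_{i,j}\ge1-c_3/\sqrt M$. A scheduled job can then fail with constant probability. Take any $\mathbf r\in\mathbf R_{\max}$ with $\min_i r_i\ge M^{-c_4}$ and $\max_ir_i\to0$.

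Here $Z_i=\Theta(1)$, $\sigma_i=O(1)$, $h_i\to\infty$, and $h_i=O(\ln M)$. So (C1) and (C3) hold with $\delta\to0$.

For (C2), let $w=c_1\sum_ir_i/\sqrt M$. The selection constructed at the start of Appendix D can be thinned to have $x_i=r_i$. Then (2) gives $\psi(w)/w=O(\ln M/\sqrt M)$, which forces $w\to0$. Hence (C2) also holds with $\delta\to0$, and Alg. 2 fulfills $(\frac12-o(1))\mathbf r$.

## IV. Limits of the Guarantees

We first show that the exponent of $\sigma$ in Theorem 6 cannot be lowered. Call a $p$-approximate algorithm *polynomial* if it takes polynomial time per frame and satisfies (4) with an error term $\mathrm{poly}(N,M)/T^{c}$, for some constant $c>0$.

**Proposition 11.** *Let $0<\epsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm has ratio $(1+\sigma)^{1-\epsilon}\,\mathrm{polylog}(NM)$ on all networks with independent tasks.*

*Proof.* For every $\epsilon'>0$, it is NP-hard to approximate the chromatic number $\chi$ of an $n$-vertex graph within $n^{1-\epsilon'}$ [19].

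Given a graph, create one application per vertex, and one fully reliable worker per vertex and per edge. Each application always requests its own vertex and its incident edges. These deterministic tasks are independent, and $\sigma\le n$. For large $n$, the assumed ratio is at most $\bar p=\lceil n^{1-\epsilon/2}\rceil$.

The requirement $r_i=1/\chi$ is feasible. Run the algorithm with $r_i=1/(\bar p\chi)$ for polynomially many frames, and return the decision of a uniformly random frame. This is an independent set that contains each given vertex with probability at least $1/(2\bar p\chi)$. Therefore $\lceil4\bar p\chi\ln n\rceil$ independent runs cover all vertices with probability at least $1-1/n$. Trying all $n$ values of $\chi$ gives a randomized $O(n^{1-\epsilon/2}\ln n)$-approximation of the chromatic number. ∎

The constant in Theorem 9 is tight as well.

**Proposition 12.** *For all $\delta>0$ and $0<\epsilon\le1/2$, there are a network and an $\mathbf r\in\mathbf R_{\max}$ satisfying (C1)–(C3) such that neither Alg. 2 nor the square-root rule, with ties broken by index, fulfills $(\frac12+\epsilon)\mathbf r$.*

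*Proof.* See Appendix E. ∎

## V. Concluding Remarks

With independent tasks, an efficient scheduler loses at most a constant times the overlap plus a logarithm, whatever the job sizes and the worker reliabilities. Under (C1)–(C3), largest-debt-first asymptotically loses at most a factor of two, and sometimes loses that much.

Two questions remain open. We do not know whether the logarithm in Theorem 6 is necessary. We also have not improved the upper bound for the square-root rule itself, whose order depends on the current jobs. For that rule we prove only the lower bound of Proposition 12.

## Appendix A: Proof of Lemma 3

We use an entropy form of the union bound, as is done for selection bias in [15]. Fix $\boldsymbol\eta\in[0,\infty)^M$. For a fixed set $A$ of applications, let $K_j$ be the number of jobs of $A$ that contain worker $j$. Define
$$F_A=\prod_j\mathbf 1\{K_j\le1\}\,e^{\eta_jK_j},\qquad\Phi_A=E[F_A],\qquad\mu_A=P[X=A].$$
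Note that $\Phi_A>0$ whenever $\mu_A>0$. We have
$$E\Big[\frac{\mu_XF_X}{\Phi_X}\Big]=\sum_{A:\,\mu_A>0}\mu_A\frac{E[F_A\mathbf 1\{X=A\}]}{\Phi_A}\le1 .$$
Since $X$ is a selection, $E\ln F_X=\langle\boldsymbol\eta,\mathbf u\rangle$. Thus
$$\langle\boldsymbol\eta,\mathbf u\rangle-E\ln\Phi_X\overset{(a)}{\le}E\ln\frac1{\mu_X}\overset{(b)}{\le}\sum_ix_i\ln\frac e{x_i}, \tag{6}$$
where (a) is Jensen's inequality, and (b) holds because the entropy of $X$ is at most the sum of the binary entropies of the $x_i$.

We next bound $\Phi_A$. Let $\lambda_j=\sum_{i\in A}q_{i,j}$, $s_j=\sum_{i\in A}q_{i,j}^2$, and $b_j=\lambda_j+2s_j$. Since $1-q\le e^{-q}$ and $e^q\le1+2q$ on $[0,1]$,
$$P[K_j=0]\le e^{-\lambda_j},\qquad P[K_j=1]\le e^{-\lambda_j}\sum_{i\in A}q_{i,j}e^{q_{i,j}}\le e^{-\lambda_j}b_j .$$
The $K_j$ are independent, and $\sum_js_j=\sum_{i\in A}\sigma_i$. Therefore
$$\ln\Phi_A\le2\sum_{i\in A}\sigma_i+\sum_j\big(\ln(1+e^{\eta_j}b_j)-b_j\big). \tag{7}$$

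For $\eta,b\ge0$ we have
$$\ln(1+e^\eta b)-b=\eta+\ln(e^{-\eta}+b)-b\le\eta+e^{-\eta}-1\le\eta^2/2 .$$
Taking $\boldsymbol\eta=\mathbf u$ in (6) and (7) proves the bound on $\frac12\|\mathbf u\|^2$.

Now take $\boldsymbol\eta=0$. The $j$th term of the last sum in (7) is $-\psi(b_j)\le-\psi(\lambda_j)$. When $A=X$, the mean of $\lambda_j$ is $\ell_j$. The convexity of $\psi$ then proves the bound on $\sum_j\psi(\ell_j)$.

For (3), let $\xi=\sum_ix_i$. If $\xi\ge1/M$, concavity gives
$$\sum_ix_i\ln(e/x_i)\le\xi\ln(eN/\xi)\le\xi\ln(eNM),$$
and (2) applies. If $\xi<1/M$, then $u_j\le\xi$ gives $\|\mathbf u\|^2\le M\xi^2\le\xi\le\Delta\xi$. ∎

## Appendix B: Proof of Lemma 5

Condition on $\mathbf Q(t')$. This vector is determined before frame $t'$, so the $M$ pooled frames keep their original independent distribution. Fix $\tau>0$, and call a nonempty job *heavy* if its weight is at least $\tau$.

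*Optimal jobs.* Choose a maximum-weight decision in each pooled frame, using the same function of that frame's jobs. Its heavy jobs form a selection. Let $\xi$ be the expected size of this selection and $\mathbf u$ its utilization vector.

Let $O$ be the family of these heavy jobs over all $M$ frames, and let $n_j^*$ count the jobs of $O$ that contain $j$. Then $E|O|=M\xi$. The vector $\mathbf n^*$ is a sum of $M$ independent zero-one vectors with mean $\mathbf u$. By (3) and $u_j\le\xi$,
$$E\|\mathbf n^*\|^2\le M^2\|\mathbf u\|^2+M\sum_ju_j\le M^2(\Delta+1)\xi. \tag{8}$$

*Admitted jobs.* Let $g$ be the number of admitted heavy jobs, and put $\gamma=E[g]/M$. Let $\mathbf n$ be the counter vector just after all heavy jobs have been scanned. Admitting $S$ raises the sum of the squared counters by $2\sum_{j\in S}n_j+|S|\le2M$. Hence
$$E\|\mathbf n\|^2\le2M^2\gamma. \tag{9}$$

Counters never decrease, so every job $S$ of $O$ that was not admitted has $\sum_{j\in S}n_j>M/2$. Thus $|O|\le g+\frac2M\langle\mathbf n,\mathbf n^*\rangle$. Taking expectations and dividing by $M$,
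$$\xi\overset{(a)}{\le}\gamma+2\sqrt{2(\Delta+1)\gamma\xi}\overset{(b)}{\le}\gamma+\frac\xi2+4(\Delta+1)\gamma,$$
where (a) uses the Cauchy–Schwarz inequality with (8) and (9), and (b) is the inequality of arithmetic and geometric means. It follows that $\xi\le(8\Delta+10)\gamma$.

*Scheduled jobs.* Condition further on the labeled pool, which determines all admissions. The jobs of one application are independent and identically distributed. Therefore the label of its current job is still uniform, independently across applications.

An admitted job $S$ belongs to frame $t$ with probability $1/M$. By the admission test, at most $M/2$ earlier admitted jobs meet $S$. Given that $S$ belongs to frame $t$, each of them does so with probability $1/M$ if it comes from another application, and with probability zero otherwise. Hence Step 4 keeps $S$ with probability at least $1/(2M)$.

In expectation, Step 4 thus keeps at least $\gamma/2\ge\xi/(16\Delta+20)$ heavy jobs. The weight of a decision is the integral over $\tau>0$ of its number of heavy jobs. Integrating completes the proof. ∎

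## Appendix C: Proof of Lemma 8

*One frame.* Condition on the history $\mathcal F_t$ before frame $t$, which fixes the scanning order. Let $B_i$ be the set of workers allocated before application $i$ is scanned. It is independent of $J_i(t)$. Define
$$x_i(t)=P[J_i(t)\cap B_i=\emptyset\mid\mathcal F_t]=E\Big[\prod_{j\in B_i}(1-q_{i,j})\,\Big|\,\mathcal F_t\Big].$$
Given $B_i$, application $i$ completes a job with probability
$$\prod_{j\in B_i}(1-q_{i,j})\prod_{j\notin B_i}(1-q_{i,j}+q_{i,j}P_{i,j})-\nu_i .$$
The second product is at least $Z_i$, so
$$E[e_i(t)\mid\mathcal F_t]\ge Z_ix_i(t)-\nu_i. \tag{10}$$
Similarly, application $k$ is scheduled and uses worker $j$ with conditional probability at most $q_{k,j}x_k(t)$. Hence $P[j\in B_i\mid\mathcal F_t]\le\sum_{k\text{ before }i}q_{k,j}x_k(t)$. Jensen's inequality now gives
$$x_i(t)\ge\exp\Big(-\sum_{k\text{ before }i}C_{i,k}\,x_k(t)\Big). \tag{11}$$

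*Long-run behavior.* By the strong law for bounded martingale differences, almost surely
$$\sum_{t\le T}\big(e_i(t)-E[e_i(t)\mid\mathcal F_t]\big)=o(T)\quad\text{for all }i.$$
Fix such a sample path, and suppose that $\max_iQ_i(t)/t$ does not tend to zero. Consider the functions
$$s\mapsto \frac1n Q_i(\lfloor ns\rfloor+1),\qquad s\mapsto\frac1n\sum_{t\le ns}x_i(t),\qquad s\in[0,1].$$
They change by at most $1/n$ per step. Along a suitable subsequence of $n$, they therefore converge uniformly to Lipschitz functions $\bar Q_i$ and $\bar X_i$, where $m=\max_i\bar Q_i$ satisfies $m(0)=0<m(1)$.

There is an $s_0\in(0,1)$ at which $m$ and all these limits are differentiable and $m'(s_0)>0$. Since $m\ge0$, also $m(s_0)>0$. Let $L=\{i:\bar Q_i(s_0)=m(s_0)\}$. For $i\in L$, the function $m-\bar Q_i$ has a minimum at $s_0$. Hence $\bar Q_i'(s_0)=m'(s_0)>0$.

For large $n$ and $t/n$ near $s_0$, the debts in $L$ exceed one and exceed all debts outside $L$. For $i\in L$, the truncation in (1) is then inactive, and (10) gives
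$$0<\bar Q_i'(s_0)\le r_i+\nu_i-Z_i\bar X_i'(s_0).$$
Thus $\bar X_i'(s_0)<y_i$ for every $i\in L$.

In these frames, only members of $L$ precede a member of $L$. Average (11) over a short interval starting at $s_0$, use the convexity of the exponential, and pass to the limit. For every $i\in L$ we obtain
$$y_i>\bar X_i'(s_0)\ge\exp\Big(-\sum_{k\in L}C_{i,k}\bar X_k'(s_0)\Big)\ge\exp\Big(-\sum_{k\in L}C_{i,k}y_k\Big).$$
This contradicts (5).

Hence $Q_i(t)/t\to0$ almost surely, and also in expectation because $Q_i(t)\le r_it$. The bound $\sum_{t\le T}e_i(t)\ge r_iT-Q_i(T+1)$ completes the proof. ∎

## Appendix D: Proof of Theorem 9

*A selection that achieves $\mathbf r$.* Take an algorithm that fulfills $\mathbf r$, and average the joint law of its jobs and decision over the first $T$ frames. These laws live on a finite set, so they have a limit point. The limit is a selection $X$ with
$$E[P_i(J_i)\mathbf 1\{i\in X\}]\ge r_i\quad\text{for all }i.$$

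*Its selection probabilities are nearly $a_i$ or more.* Let $v_i=\sum_jq_{i,j}(\ln P_{i,j})^2$. For $s>1$,
$$E[P_i(J_i)^s]\le\exp\sum_jq_{i,j}(P_{i,j}^s-1)\overset{(a)}{\le}\exp\Big(s\sum_jq_{i,j}\ln P_{i,j}+\frac{s^2v_i}2\Big)\overset{(b)}{\le}Z_i^se^{s^2v_i/2},$$
where (a) uses $e^z-1\le z+z^2/2$ for $z\le0$, and (b) is Jensen's inequality. Hölder's inequality then gives
$$a_i\le e^{sv_i/2}\,x_i^{1-1/s}.$$
Take $s=h_i/\sqrt\delta$. By (C1) we have $h_i\ge1/\delta$, so $s\ge2$. By (C3) we have $sv_i\le\sqrt\delta$. Therefore
$$\ln\frac1{x_i}\le\Big(h_i+\frac{\sqrt\delta}2\Big)\Big(1+\frac2s\Big)\le h_i+3\sqrt\delta .$$
That is, $x_i\ge\beta a_i$ with $\beta=e^{-3\sqrt\delta}$.

*The outer bound.* Fix a nonempty set $L$, and let $m_j=\sum_{k\in L}q_{k,j}a_k$. By (C2), $m_j\le\delta$. Randomly deleting members of $X$ gives a selection with $x_i=\beta a_i$ on $L$ and $x_i=0$ elsewhere. Its loads are $\ell_j=\beta m_j$.

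We have $\psi(z)\ge z^2/(2(1+\delta))$ on $[0,\delta]$. Hence (2) and (C1) yield
$$\frac{\beta}{2(1+\delta)}\sum_jm_j^2\le\sum_{i\in L}a_i\big(h_i+1+3\sqrt\delta+2\sigma_i\big)\le(1+2\delta)\sum_{i\in L}a_ih_i .$$
Since $\sum_jm_j^2=\sum_{i\in L}a_i\sum_jq_{i,j}m_j$, some $i\in L$ satisfies
$$\sum_jq_{i,j}m_j\le2e^{3\sqrt\delta+3\delta}\,h_i. \tag{12}$$

*The inner bound.* Let $\rho=\frac12-2\sqrt\delta$ and $y_k=(\rho r_k+\nu_k)/Z_k$. By (C3) and $h_k\ge1/\delta$,
$$\frac{\nu_k}{Z_k}=\prod_j\Big(1-\frac{q_{k,j}P_{k,j}}{1-q_{k,j}+q_{k,j}P_{k,j}}\Big)\le e^{-\sum_jq_{k,j}P_{k,j}}\le a_k^2\le\delta a_k .$$
Thus $y_k\le(\rho+\delta)a_k\le a_k$. Also, $\ln\frac1{1-q}\le e^{2\delta}q$ for $q\le\delta$. The application $i$ in (12) therefore satisfies
$$\sum_{k\in L}C_{i,k}y_k\le(1-4\sqrt\delta+2\delta)\,e^{3\sqrt\delta+5\delta}\,h_i\le e^{-\sqrt\delta+7\delta}\,h_i<h_i\le\ln\frac1{y_i},$$
where the strict inequality uses $\delta\le1/100$. This is (5) for the requirement $\rho\,\mathbf r$, so Lemma 8 applies. ∎

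## Appendix E: Proof of Proposition 12

Let $P_{i,j}=1$ and $q_{i,j}=\sqrt{(\ln2)/M}$. We fix a large $N$ and then let $M\to\infty$.

*A feasible requirement.* For each pair of applications, count the workers requested by exactly that pair. These multinomial counts converge to independent Poisson variables with mean $\ln2$. With probability tending to one, no job is empty and no worker is requested three or more times. The interference graph thus converges in law to $G(N,1/2)$; see [20] for stronger equivalences.

The independence number of $G(N,1/2)$ is $(2+o(1))\log_2N$ with high probability as $N\to\infty$ [11]. For large $N$ and then large $M$, scheduling a uniformly random largest decision therefore fulfills
$$r_i=(2-\epsilon)\frac{\log_2N}{N}.$$
Here $Z_i=1$ and $\sigma_i=\ln2$. Condition (C1) holds for large $N$, and (C2) and (C3) then hold for large $M$.

*The greedy algorithms.* Condition on the debts and the job sizes. This fixes the scanning order of either algorithm, and the jobs become independent uniform sets of the given sizes. With probability $1-o(1)$, all sizes are $(1+o(1))\sqrt{M\ln2}$.

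On that event, if $m$ jobs have been scheduled, the next job avoids them with probability $2^{-m}+o(1)$. Each scanned job therefore raises $E[2^m]$ by $1+o(1)$, and the final value is $N+1+o(1)$. By Jensen's inequality, each frame completes at most $\log_2(N+1)+o(1)$ jobs in expectation, uniformly in the debts.

The requirement $(\frac12+\epsilon)\mathbf r$ needs
$$\big(\tfrac12+\epsilon\big)(2-\epsilon)\log_2N\ge(1+\epsilon)\log_2N$$
completed jobs per frame. For large $N$ and then large $M$, neither algorithm fulfills it. ∎
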